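\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\veps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\fnorm}[1]{\left\|#1\right\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\title{A short proof of the continuity of the Schur--Horn mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

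\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ real symmetric or complex Hermitian matrix.
Chen and Li proved that if the eigenvalues of $A$ are moved by
$O(\veps)$ and still majorize its diagonal, then they are realized by a
matrix with the same diagonal at distance $O(\veps^{1/2})$ from $A$. We
give a short, self-contained proof of this theorem. After a generic
perturbation, we rescale the rows of the eigenvector matrix and
orthonormalize its columns again. A sum of log-determinants supplies the
scaling, and an argument adapted from Hamilton and Moitra bounds the
distance. The proof has no case distinctions, treats both fields at
once, and does not assume Horn's theorem. It also gives an explicit
bound for perturbations of any size that satisfy the majorization
condition, with a constant depending only on $n$ and the spread of the
eigenvalues.
\end{abstract}

\section{Introduction}

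The Schur--Horn theorem determines which vectors occur as the diagonal
of a Hermitian matrix with given eigenvalues. In perturbation arguments
one needs more than existence: a small change in the eigenvalues should
be realized by a small change in the matrix. Chen and Li~\cite{ChenLi}
proved a statement of this kind, which they call the continuity of the
Schur--Horn mapping. The purpose of this paper is to prove it in a
simpler way.

We first recall the order relation on which the subject rests.

\begin{definition}[Majorization]
For $x\in\bbR^n$, let $x^\downarrow_1\ge\dots\ge x^\downarrow_n$ be the
entries of $x$ in decreasing order. Given $d,\lambda\in\bbR^n$, we say
that $\lambda$ majorizes $d$, and write $d\prec\lambda$, if
\begin{equation}\label{eq:major}
  \sum_{i=1}^k d^\downarrow_i\le\sum_{i=1}^k\lambda^\downarrow_i
  \quad(1\le k<n),
  \qquad
  \sum_{i=1}^n d_i=\sum_{i=1}^n\lambda_i .
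\end{equation}
\end{definition}

The same relation is written $\lambda\prec d$ in~\cite{ChenLi}. The two
halves of the Schur--Horn theorem are as follows.
\begin{itemize}
  \item (Schur~\cite{Schur}) The eigenvalues of a Hermitian matrix
  majorize its diagonal.
  \item (Horn~\cite{Horn}) Whenever $d\prec\lambda$, some real symmetric
  matrix has diagonal $d$ and eigenvalues $\lambda$.
\end{itemize}

The theorem is a basic tool in frame theory, where the diagonal records
the squared lengths of the frame vectors~\cite{CFMPS}. Its stability is
closely related to the Paulsen problem, which in one formulation asks
how far a projection with nearly constant diagonal can be from a
projection with constant diagonal. That problem was solved by Kwok, Lau,
Lee and Ramachandran~\cite{KLLR}, and a much shorter solution was found
by Hamilton and Moitra~\cite{HM}. Mixon, Needham and
Shonkwiler~\cite{MNS} recently obtained a bound of optimal order for
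complex frames.

Horn's half has been proved in many ways. Some proofs build the matrix
from plane rotations~\cite{ChanLi}. Others obtain it from the action of
diagonal matrices on flags of subspaces, in the language of moment
maps~\cite{Atiyah} or of operator scaling~\cite{Franks}. The continuity
proof in~\cite{ChenLi} belongs to the first group. It classifies the
possible sizes of a plane rotation, eliminates along spanning trees,
merges irreducible blocks whose spectral intervals overlap, and
transfers trace between the resulting blocks. More recently,
Tam~\cite[Lemma~2.1]{Tam} proved a local square-root estimate for the
related problem in which the spectrum of a Hermitian matrix is fixed and
its diagonal moves. His argument combines the decomposition into
irreducible blocks with Horn's theorem, a polyhedral estimate and the
implicit function theorem, and his constants depend on the matrix. Our
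proof belongs to the second group and needs none of these steps.

\subsection{Contribution}

Throughout, $\bbK$ is either $\bbR$ or $\bbC$. When $\bbK=\bbR$, the
words Hermitian and unitary mean symmetric and orthogonal. We write
$\diag(A)$ for the vector of diagonal entries of a matrix $A$, and
$\diag(x)$ for the diagonal matrix formed from a vector $x$. The
Frobenius norm is $\fnorm{\cdot}$, and the \emph{spread} of
$x\in\bbR^n$ is $\spr(x)=\max_i x_i-\min_i x_i$.

Fix $d\in\bbR^n$. The \emph{Schur--Horn mapping} of~\cite{ChenLi} sends
each $\lambda$ with $d\prec\lambda$ to the nonempty compact set
\[
  F(\lambda)=\{A\in\bbK^{n\times n}: A=A^*,\ \diag(A)=d,\
  A\text{ has eigenvalues }\lambda\}.
\]
Such sets are compared in the Hausdorff distance $d_{\mathrm H}$ induced
by the Frobenius norm. The continuity of $F$ is derived from the
following property of individual matrices.

\begin{definition}[Schur--Horn Continuity~\cite{ChenLi}]\label{def:SH}
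A Hermitian matrix $A\in\bbK^{n\times n}$ with eigenvalues $\lambda$ and
diagonal $d$ is \emph{Schur--Horn continuous} if the following holds as
$\veps\to0$. Whenever $d\prec\mu$ and $\|\lambda-\mu\|_2=O(\veps)$,
there is a Hermitian $B\in\bbK^{n\times n}$ with eigenvalues $\mu$,
diagonal $d$, and $\fnorm{A-B}=O(\veps^{1/2})$.
\end{definition}

The main theorem of~\cite{ChenLi} says that all real symmetric and all
complex Hermitian matrices have this property. We prove it with an
explicit bound.

\begin{theorem}\label{thm:main}
Let $A\in\bbK^{n\times n}$ be Hermitian with diagonal $d$ and
eigenvalues $\lambda$, listed in any order. For every $\mu\in\bbR^n$
with $d\prec\mu$, there is a Hermitian $B\in\bbK^{n\times n}$ with
diagonal $d$ and eigenvalues $\mu$ such that
\begin{equation}\label{eq:main}
  \fnorm{A-B}\le\|\lambda-\mu\|_2
  +\sqrt{2(n-1)\spr(\mu)\,\|\lambda-\mu\|_1}.
\end{equation}
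In particular, $A$ is Schur--Horn continuous.
\end{theorem}

The right side of \eqref{eq:main} is the same for all $A\in F(\lambda)$,
so the statement about sets follows at once.

\begin{corollary}\label{cor:main}
If $d\prec\lambda$ and $d\prec\mu$, and $s=\max\{\spr(\lambda),
\spr(\mu)\}$, then
\[
  d_{\mathrm H}\bigl(F(\lambda),F(\mu)\bigr)\le\|\lambda-\mu\|_2
  +\sqrt{2(n-1)\,s\,\|\lambda-\mu\|_1}.
\]
Hence $F$ is H\"older continuous with exponent $1/2$ on bounded subsets
of its domain.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each matrix in $F(\lambda)$, and then
exchange $\lambda$ and $\mu$.
\end{proof}

The idea of the proof is as follows. Write $A=Q\diag(\lambda)Q^*$. The
matrix $Q\diag(\mu)Q^*$ has the required eigenvalues, and its diagonal
is nearly $d$. To correct the diagonal, we multiply the rows of $Q$ by
positive numbers and apply Gram--Schmidt to the columns. Every such
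scaling, however large, moves the matrix by at most a constant times the
square root of the change in its diagonal. Moreover, after an
arbitrarily small perturbation of $Q$, some scaling brings the diagonal
as close to $d$ as we wish.

The plan of perturbing, scaling, and bounding the distance by a linear
functional is due to Hamilton and Moitra~\cite{HM}, and
Lemma~\ref{lem:proj} adapts their estimate for rescaled frame vectors.
The existence of the scaling (Lemma~\ref{lem:exist}) is known in
substance~\cite{Atiyah,Franks}. We include a proof by the
log-determinant method of Barthe~\cite{Barthe} and
Franks~\cite{Franks}. What we add is the observation that a single
linear functional controls all the nested eigenspaces simultaneously.
This carries the estimate from projections to arbitrary spectra, with no
dependence on eigenvalue gaps or on the zero pattern of $A$.

\subsection{Applications}

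The motivation in~\cite{ChenLi} is optimization over the oblique
manifold of matrices with unit columns. Let $Z\in\bbK^{p\times n}$ be
such a matrix, with $p\ge n$. Put $A=Z^*Z$, with eigenvalues $\lambda$,
and take a polar decomposition $Z=WA^{1/2}$ with $W^*W=I$. Every
nonnegative $\mu\in\bbR^n$ with sum $n$ majorizes the all-one vector
$\diag(A)$. With $B$ from Theorem~\ref{thm:main}, the matrix $WB^{1/2}$
has unit columns and squared singular values $\mu$. Its distance from
$Z$ is $\fnorm{A^{1/2}-B^{1/2}}$, which tends to zero with
$\|\lambda-\mu\|_2$, uniformly in $Z$. Indeed, $\spr(\mu)\le n$, and the
square root is uniformly continuous on the positive semidefinite
matrices of trace $n$.

The saddle point analysis in~\cite{ChenLi} also tracks individual
eigenvectors, through an auxiliary notion called strong Schur--Horn
continuity. We neither use nor reprove the results on that notion.

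\subsection{Organization}

Section~\ref{sec:proj} treats the scaling of a single projection.
Section~\ref{sec:flag} extends this to arbitrary spectra and finds the
scaling. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and
Section~\ref{sec:conclusion} contains closing remarks.

\section{Diagonal Scaling of Projection Matrices}\label{sec:proj}

When a subspace is rescaled by an increasing diagonal matrix, the
diagonal of its projection shifts toward the later coordinates. The size
of this shift bounds the movement of the whole projection.

\begin{lemma}\label{lem:proj}
Let $G=\diag(g_1,\dots,g_n)$ with $0<g_1\le\dots\le g_n$, and let
$N=\diag(1,2,\dots,n)$. If $P$ and $P'$ are the orthogonal projections
onto a subspace $\mathcal V\subseteq\bbK^n$ and onto $G\mathcal V$, then
\[
  \fnorm{P'-P}^2\le4\tr\bigl(N(P'-P)\bigr).
\]
\end{lemma}

\begin{proof}
Consider first a unit vector $u$ and its rescaling $v=Gu/\|Gu\|_2$. Thus
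$v_i=a_iu_i$ with $0<a_1\le\dots\le a_n$. The numbers
$\delta_i=|v_i|^2-|u_i|^2=(a_i^2-1)|u_i|^2$ have sum zero. If $m$ is the
number of $a_i$ below $1$, then $\delta_i\le0$ for $i\le m$ and
$\delta_i\ge0$ for $i>m$. Since $(a-1)^2\le|a^2-1|$ for $a>0$, we get
\begin{equation}\label{eq:vector}
  \|v-u\|_2^2\le\sum_i|\delta_i|\le\sum_i(2i-2m-1)\,\delta_i
  =2\,(v^*Nv-u^*Nu).
\end{equation}

Now let the columns of $U$ be an orthonormal basis of $\mathcal V$,
chosen by the spectral theorem so that $U^*G^2U$ is diagonal. The
columns of $GU$ are then orthogonal, and normalizing them gives a matrix
$V$ with $P'=VV^*$. As $\tr P=\tr P'$ and $(I-P')V=0$,
\[
  \fnorm{P'-P}^2=2\fnorm{(I-P')U}^2\le2\fnorm{U-V}^2
  \le4\tr\bigl(N(P'-P)\bigr),
\]
where the last step is \eqref{eq:vector} summed over the columns.
\end{proof}

\section{Diagonal Scaling of Eigenvector Matrices}\label{sec:flag}

Fix $\mu_1\ge\dots\ge\mu_n$, and put $c_k=\mu_k-\mu_{k+1}$ for
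$1\le k<n$. These numbers are nonnegative and have sum $\spr(\mu)$. For
an invertible $M\in\bbK^{n\times n}$, let $M_k$ consist of its first $k$
columns, and let $P_k(M)=M_k(M_k^*M_k)^{-1}M_k^*$ be the orthogonal
projection onto their span. Define
\begin{equation}\label{eq:Y}
  Y(M)=\mu_nI+\sum_{k=1}^{n-1}c_kP_k(M).
\end{equation}
The map $Y$ is continuous. If Gram--Schmidt turns $M$ into the unitary
matrix $Q$, then $Y(M)=Q\diag(\mu)Q^*$. In particular, $Y(M)$ always has
eigenvalues $\mu$.

\begin{lemma}\label{lem:dist}
Let $M$ be invertible and let $G$ be a positive diagonal matrix. Then
$\Delta=Y(GM)-Y(M)$ satisfies
\[
  \fnorm{\Delta}^2\le2(n-1)\spr(\mu)\,\|\diag(\Delta)\|_1 .
\]
\end{lemma}

\begin{proof}
Relabel the coordinates of $\bbK^n$ so that the diagonal of $G$ is
nondecreasing. Write $\Delta=\sum_kc_k\Delta_k$ with
$\Delta_k=P_k(GM)-P_k(M)$. By the Cauchy--Schwarz inequality and
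Lemma~\ref{lem:proj},
\[
  \fnorm{\Delta}^2\le\spr(\mu)\sum_kc_k\fnorm{\Delta_k}^2
  \le4\spr(\mu)\tr(N\Delta).
\]
Since $\tr\Delta=0$, we have
$\tr(N\Delta)=\sum_i\bigl(i-\frac{n+1}2\bigr)\Delta_{ii}
\le\frac{n-1}2\|\diag(\Delta)\|_1$.
\end{proof}

Call $M$ \emph{generic} if, for each $1\le k\le n$, all $k\times k$
minors of $M_k$ are nonzero. Each of these minors is a nonzero
polynomial in the entries of $M$, so generic matrices are dense in
$\bbK^{n\times n}$. The next lemma is the only place where majorization
is used.

\begin{lemma}\label{lem:exist}
If $M$ is generic and $d\prec\mu$, then there are positive diagonal
matrices $G$ for which $\diag(Y(GM))$ is arbitrarily close to $d$.
\end{lemma}

\begin{proof}
For $h\in\bbR^n$, put $H=\diag(h)$ and
\[
  f(h)=\mu_n\sum_{i=1}^nh_i
  +\sum_{k=1}^{n-1}c_k\log\det\bigl(M_k^*\re^HM_k\bigr)-d^\top h .
\]
The rule $\partial\log\det S=\tr(S^{-1}\partial S)$ shows that the
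derivative of the $k$-th log-determinant with respect to $h_i$ is the
$(i,i)$ entry of $P_k(\re^{H/2}M)$. Therefore
\[
  \nabla f(h)=\diag\bigl(Y(\re^{H/2}M)\bigr)-d,
\]
and we must show that this gradient can be made arbitrarily small.

Let $\gamma>0$ be the least squared modulus of the minors in the
definition of genericity. Expand by the Cauchy--Binet formula, in which
all terms are positive, and keep only the term of the $k$ rows with the
largest $h_i$. This gives
$\det(M_k^*\re^HM_k)\ge\gamma\exp(h^\downarrow_1+\dots+h^\downarrow_k)$.
Hence, by the rearrangement inequality and summation by parts,
\[
  f(h)-\spr(\mu)\log\gamma
  \ge\sum_{i=1}^n(\mu_i-d^\downarrow_i)\,h^\downarrow_i
  =\sum_{k=1}^{n-1}(h^\downarrow_k-h^\downarrow_{k+1})
   \sum_{i=1}^k(\mu_i-d^\downarrow_i)\ge0,
\]
where we used \eqref{eq:major}. Thus $f$ is bounded below. For $\eta>0$,
let $h$ minimize $f(h)+\eta\|h\|_2^2$. Then $\nabla f(h)=-2\eta h$ and
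$\eta\|h\|_2^2\le f(0)-\inf f$. So
$\|\nabla f(h)\|_2^2\le4\eta\,(f(0)-\inf f)$, which tends to zero with
$\eta$.
\end{proof}

\section{Schur--Horn Continuity of Symmetric and Hermitian Matrices}
\label{sec:main}

Together, the two lemmas of Section~\ref{sec:flag} correct the diagonal
of a matrix while keeping its spectrum.

\begin{proposition}\label{prop:fixed}
Let $X\in\bbK^{n\times n}$ be Hermitian with eigenvalues $\mu$, and let
$d\prec\mu$. Then there is a Hermitian $B\in\bbK^{n\times n}$ with
eigenvalues $\mu$ and diagonal $d$ such that
\[
  \fnorm{B-X}^2\le2(n-1)\spr(\mu)\,\|d-\diag(X)\|_1 .
\]
\end{proposition}

\begin{proof}
List $\mu$ in decreasing order and write $X=Q\diag(\mu)Q^*=Y(Q)$ with
$Q$ unitary. Take generic matrices $M^{(j)}\to Q$, so that
$Y(M^{(j)})\to X$. By Lemma~\ref{lem:exist}, there are positive diagonal
matrices $G^{(j)}$ such that $B^{(j)}=Y(G^{(j)}M^{(j)})$ satisfies
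$\diag(B^{(j)})\to d$. The Hermitian matrices with eigenvalues $\mu$
form a compact set, so a subsequence of $B^{(j)}$ converges to such a
matrix $B$, and $\diag(B)=d$. Apply Lemma~\ref{lem:dist} to
$B^{(j)}-Y(M^{(j)})$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=Q\diag(\lambda)Q^*$ with $Q\in\bbK^{n\times n}$ unitary, and
put $X=Q\diag(\mu)Q^*$. Then $\fnorm{A-X}=\|\lambda-\mu\|_2$, and
\[
  \|d-\diag(X)\|_1
  =\sum_i\Bigl|\sum_j|Q_{ij}|^2(\lambda_j-\mu_j)\Bigr|
  \le\|\lambda-\mu\|_1 .
\]
Proposition~\ref{prop:fixed} and the triangle inequality give
\eqref{eq:main}. If $\|\lambda-\mu\|_2=O(\veps)$, then
$\|\lambda-\mu\|_1=O(\veps)$ and $\spr(\mu)=\spr(\lambda)+O(\veps)$, so
the right side of \eqref{eq:main} is $O(\veps^{1/2})$.
\end{proof}

\begin{remark}
Horn's theorem was not used above. It is the existence statement in
Proposition~\ref{prop:fixed} for $\bbK=\bbR$ and $X=\diag(\mu)$.
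\end{remark}

\begin{remark}
The exponent $1/2$ cannot be improved. Take $A=\diag(1,0)$ and
$\mu=(1+\veps,-\veps)$ with $\veps>0$. Every Hermitian $B$ with diagonal
$(1,0)$ and eigenvalues $\mu$ satisfies
$\fnorm{A-B}^2=\|\mu\|_2^2-1=2\veps+2\veps^2$. In this example
\eqref{eq:main} is asymptotically sharp up to a factor $\sqrt2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Schur--Horn continuity of real symmetric and complex Hermitian
matrices follows from two facts about rescaling the rows of an
eigenvector matrix. The change in the matrix is controlled by the change
in its diagonal, and for a generic matrix every diagonal allowed by
majorization can be approached. Neither fact involves block structure or
eigenvalue multiplicities, which is why the proof is short and the bound
is uniform. The matrix $B$ is obtained as a limit, whereas Chen and Li
construct it by finitely many rotations. We have not determined whether
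the factor $n-1$ in \eqref{eq:main} can be replaced by an absolute
constant.

\end{document}
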